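# Why do a few gradient queries suffice? A short proof of the `CGBA`–`SurFree` comparison

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gesny, Giboulot and Furon state that, on a flat decision boundary, `CGBA` beats `SurFree` at equal query budget when it spends $\lceil \pi k/(2k-\pi)\rceil$ queries per gradient estimate, $k$ being the cost of a boundary search. Their derivation chains several approximations. This paper gives a short rigorous proof. The squared cotangent of the angle between the perturbation and the normal has an exactly affine mean recursion, and the threshold is a linear inequality between two drifts. In their model of the estimated direction, the statement follows for every initial angle. For isotropic Gaussian probes, the same proof establishes it above an explicit initial angle and refutes it below. A separate argument removes, in the former model, the restriction on the number of iterations.**

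***Index Terms*—Adversarial examples, black-box, query budget**

## I. Introduction

A decision-based attack looks for a misclassified input close to a given image, using predicted labels only. `SurFree` [2] repeatedly optimizes over a random plane, at a cost of $k$ queries per iteration. `CGBA` [3] pays $Q$ more queries to orient this plane with an estimate of the normal to the boundary. One iteration of `CGBA` thus costs as much as $r:=1+Q/k$ iterations of `SurFree`.

The main result of Gesny, Giboulot and Furon [1, Prop. 6] is that this expense pays off on a hyperplane boundary in dimension $D$. For $k\ge2$ and $i\ll D$, the choice

$$Q=Q^*(k):=\left\lceil\frac{\pi k}{2k-\pi}\right\rceil \tag{1}$$

gives distortions satisfying

$$\mathbb E[d^2_{\texttt{SurFree}}(ri)]\ \ge\ \mathbb E[d^2_{\texttt{CGBA}}(i)]. \tag{2}$$

Their argument tracks $\cos^2\theta$, where $\theta$ is the angle between the perturbation and the normal. It twice replaces the expectation of a ratio by a ratio of expectations, expands the comparison into a quadratic equation, and takes a limit of its root. Are these steps needed?

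This paper dispenses with them by tracking $\cot^2\theta$. Its increments have a numerator and a denominator that are independent, so its mean is known exactly. Formula (1) is then just the least integer solution of $2Q/\pi\ge1+Q/k$.

The statement itself needs one clarification. The analysis in [1] gives the search direction an accuracy that does not depend on $\theta$. This is correct for probes orthogonal to the current perturbation, and we prove (2) in that model for every initial angle. The algorithm described in [1] uses isotropic probes instead. For these, (2) is false at small initial angles, and our proof locates the transition.

Propositions 1 to 4 form the whole argument and use no result of [1]. Proposition 5 is an optional strengthening. Complete proofs follow the references.

## II. Related Work

### A. Watermarking Literature

As recounted in [1], [2], both strategies first appeared as attacks on watermark detectors. The Blind Newton Sensitivity Attack [4] estimates the local orientation of the boundary, whereas Earl [5] explores it with no such estimate.

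### B. Adversarial Machine Learning Literature

HopSkipJump [6] and GeoDA [7] estimate the normal by summing random probes signed by their labels. We reuse the standard device, found in [6] and [1], of splitting a probe along the normal and its orthogonal complement. The constant $1+2(Q-1)/\pi$ below is also known. It is implicit in [1, Prop. 1], and Ma *et al.* [8, Th. 3.2] obtain it exactly for mutually orthonormal probes. Probing at a fixed distance from the original image, hence orthogonally to the perturbation to first order, is done in the Boundary Attack [9] and in Sign-OPT [10].

The planar step comes from [2] and is a relative of Random Pursuit [11]. The closest work is [1], which supplies the model and the threshold (1). Our Proposition 1 is its Proposition 3 in a different variable. We know of no other proof of (2).

## III. Problem Statement and Main Bricks

### A. Problem statement

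We keep the idealization of [1]: the boundary is a hyperplane of $\mathbb R^D$, each planar search is exact and costs $k$ queries, and each iteration uses fresh randomness.

Put the original image at the origin. The boundary is $\mathcal H=\{\mathbf x:\mathbf n^\top\mathbf x=d^\star\}$, with $\|\mathbf n\|=1$ and $d^\star>0$. The current point is $d\,\mathbf u\in\mathcal H$, with $\|\mathbf u\|=1$ and distortion $d>0$. Write

$$\mathbf n=\cos\theta\;\mathbf u+\sin\theta\;\mathbf v^*,$$

where $\mathbf v^*$ is a unit vector orthogonal to $\mathbf u$. With $\kappa:=\cot^2\theta$,

$$d^2=\frac{d^{\star2}}{\cos^2\theta}=d^{\star2}\left(1+\frac1\kappa\right). \tag{3}$$

Both attacks start from the same angle $\theta_0\in(0,\pi/2)$. (If $\theta_0=0$, the start is optimal and (2) is an equality.) A subscript $j$ denotes the value after $j$ iterations. When $ri$ is not an integer, `SurFree` completes $\lfloor ri\rfloor$ iterations.

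### B. The planar step

An iteration picks a vector $\mathbf g$ and moves to the point of $\mathcal H\cap\operatorname{span}(\mathbf u,\mathbf g)$ nearest to the origin. Let $W:=\mathbf g^\top\mathbf v^*$, and let $R$ be the squared norm of the projection of $\mathbf g$ onto $\{\mathbf u,\mathbf n\}^\perp$.

**Proposition 1.** *If $R>0$, the iteration gives*

$$1+\kappa_{j+1}=(1+\kappa_j)\left(1+\frac{W^2}{R}\right). \tag{4}$$

### C. Estimation of the normal vector

`SurFree` takes $\mathbf g$ standard Gaussian, which yields a uniform direction in $\mathbf u^\perp$. `CGBA` queries the labels of $Q$ points $d\,\mathbf u+\mathbf z_q$ and takes

$$\mathbf g=\frac1{\sqrt Q}\sum_{q=1}^Q\operatorname{sign}(\mathbf n^\top\mathbf z_q)\,\mathbf z_q. \tag{5}$$

The probes $\mathbf z_q$ are independent standard Gaussian vectors, either of $\mathbf u^\perp$ (*orthogonal probes*) or of $\mathbb R^D$ (*isotropic probes*). With orthogonal probes, (5) estimates $\mathbf v^*$ with the same accuracy at every angle, as posited in [1, Prop. 5]. Isotropic probes are those of [1, Eq. (4)].

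Let $Z,Z_1,\dots,Z_Q$ be independent $\mathcal N(0,1)$ variables. Since $\mathbb E|Z|=\sqrt{2/\pi}$, the variable $A:=Q^{-1/2}\sum_q|Z_q|$ satisfies

$$\mu:=\mathbb E[A^2]=1+\frac2\pi(Q-1).$$

**Proposition 2.** *Given the past, $R\sim\chi^2_{D-2}$ is independent of $W$, and $\mathbb E[W^2]=\alpha\sin^2\theta+\beta\cos^2\theta$, where:*

| Attack | Law of $W$ | $\alpha$ | $\beta$ |
|---|---|---|---|
| `SurFree` | $Z$ | $1$ | $1$ |
| `CGBA`, orthogonal probes | $A$ | $\mu$ | $\mu$ |
| `CGBA`, isotropic probes | $A\sin\theta+Z\cos\theta$ | $\mu$ | $1$ |

## IV. Comparison of `SurFree` and `CGBA`

From now on, $k\ge2$ and $Q=Q^*(k)$. Thus $2\le Q\le8$ and $1<r\le5$, and all constants in $O(\cdot)$ are absolute. The inequality $Q\ge\pi k/(2k-\pi)$ rearranges to $2Q/\pi\ge r$, that is,

$$\mu-r\ \ge\ 1-\frac2\pi\ >\ 0. \tag{6}$$

### A. About both attacks

Set $h:=1/(D-4)$, and define the *initial speed* of an attack as $w:=\alpha\sin^2\theta_0+\beta\cos^2\theta_0$. For `SurFree`, $w=1$.

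**Proposition 3.** *For each of the three attacks, if $D\ge7$ and $j\le D$, then*

$$\mathbb E[\kappa_j]=\kappa_0+(1+\kappa_0)\,jh\,\big(w+O(jh)\big),\qquad \mathbb V[\kappa_j]=O\big((1+\kappa_0)^2jh^2\big).$$

### B. About equal budgets

Let $\gamma:=w_{\texttt{CGBA}}-r$ be the speed of `CGBA` minus its relative cost.

**Proposition 4 (main result).** *There is an absolute constant $\varepsilon>0$ such that the following holds whenever $i\ge1$ and*

$$i+\frac1{\cos^2\theta_0}\ \le\ \varepsilon\,|\gamma|\,D. \tag{7}$$

*If $\gamma>0$, then (2) holds strictly. If $\gamma<0$ and $ri$ is an integer, then (2) fails. In particular:*

*a) With orthogonal probes, $\gamma\ge1-2/\pi$, so (2) holds for every initial angle.*

*b) With isotropic probes, $\gamma$ has the sign of $\sin^2\theta_0-\tau(k)$, where*

$$\tau(k):=\frac{\pi Q}{2k(Q-1)}\in(0,1).$$

For a given initial angle with $\gamma\neq0$, condition (7) holds as soon as $i/D$ is small enough. It is the assumption $i\ll D$ made quantitative.

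The failure in case b) has a geometric cause. The labels bias $\mathbf g$ along $\mathbf n$ only. When $\mathbf u$ is close to $\mathbf n$, that direction almost lies in the search plane already, so the $Q$ queries bring little.

### C. Beyond $i\ll D$

With orthogonal probes, condition (7) can be dropped altogether.

**Proposition 5.** *With orthogonal probes and $D\ge33$, inequality (2) holds for every $k\ge2$, every $i\ge0$ and every initial angle.*

## V. Numerical Values

Table I evaluates the formulas above; no simulation is involved. For instance, with $k=10$ and $Q=Q^*(10)=2$, the transition for isotropic probes lies at $\theta_0\approx34^\circ$.

TABLE I: Relative cost $r$, speed $\mu$ and isotropic threshold $\tau(k)$.

| $k$ | $Q^*(k)$ | $r$ | $\mu$ | $\tau(k)$ |
|---|---|---|---|---|
| 2 | 8 | 5 | 5.456 | 0.898 |
| 3 | 4 | 2.333 | 2.910 | 0.698 |
| 4 to 7 | 3 | $1+3/k$ | 2.273 | $3\pi/(4k)$ |
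| $\ge8$ | 2 | $1+2/k$ | 1.637 | $\pi/k$ |

## VI. Conclusions

The comparison of [1] follows from Pythagoras' theorem, an affine recursion for the mean of $\cot^2\theta$, and the linear inequality (6). In the model with angle-independent accuracy, it even holds at all times once $D\ge33$. Isotropic probes require a large enough initial angle. For these probes, we leave undecided the borderline angle $\sin^2\theta_0=\tau(k)$, as well as starting points that vary with $D$ so as to violate (7), such as $\cos^2\theta_0\approx1/D$.

## References

[1] E. Gesny, E. Giboulot, and T. Furon, "When does gradient estimation improve black-box adversarial attacks?" in *IEEE WIFS*, 2024.

[2] T. Maho, T. Furon, and E. Le Merrer, "SurFree: a fast surrogate-free black-box attack," in *CVPR*, 2021.

[3] M. F. Reza, A. Rahmati, T. Wu, and H. Dai, "CGBA: Curvature-aware geometric black-box attack," in *ICCV*, 2023.

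[4] P. Comesaña, L. Pérez-Freire, and F. Pérez-González, "Blind Newton sensitivity attack," *IEE Proc. on Information Security*, vol. 153, no. 3, 2006.

[5] J. Earl, "Tangential sensitivity analysis of watermarks using prior information," in *SPIE-IS&T Electronic Imaging*, vol. 6505, 2007.

[6] J. Chen, M. I. Jordan, and M. J. Wainwright, "HopSkipJumpAttack: A query-efficient decision-based attack," in *IEEE Symp. S&P*, 2020.

[7] A. Rahmati, S. Moosavi-Dezfooli, P. Frossard, and H. Dai, "GeoDA: a geometric framework for black-box adversarial attacks," in *CVPR*, 2020.

[8] C. Ma, X. Xu, S. Cheng, and Q. Xuan, "Boosting ray search procedure of hard-label attacks with transfer-based priors," in *ICLR*, 2025.

[9] W. Brendel, J. Rauber, and M. Bethge, "Decision-based adversarial attacks: Reliable attacks against black-box machine learning models," in *ICLR*, 2018.

[10] M. Cheng, S. Singh, P. Chen, P.-Y. Chen, S. Liu, and C.-J. Hsieh, "Sign-OPT: A query-efficient hard-label adversarial attack," in *ICLR*, 2020.

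[11] S. U. Stich, C. L. Müller, and B. Gärtner, "Optimization of convex functions with Random Pursuit," arXiv:1111.0194, 2011.

## Proof of Proposition 1

Let $\mathbf p$ be the projection of $\mathbf n$ onto the search plane. Within this plane, $\mathcal H$ has equation $\mathbf p^\top\mathbf x=d^\star$, so its distance to the origin is $d^\star/\|\mathbf p\|$. By (3) and Pythagoras' theorem,

$$\cos^2\theta_{j+1}=\|\mathbf p\|^2=\cos^2\theta_j+\sin^2\theta_j\,\frac{W^2}{W^2+R}.$$

Hence $\sin^2\theta_{j+1}=\sin^2\theta_j\cdot R/(R+W^2)$. This is (4), since $1+\kappa=1/\sin^2\theta$. ∎

## Proof of Proposition 2

The case of `SurFree` is immediate. For `CGBA`, let $\mathbf e=\mathbf v^*$ for orthogonal probes and $\mathbf e=\mathbf n$ for isotropic probes. In both cases the signs in (5) are those of $Z_q:=\mathbf e^\top\mathbf z_q$. The components of the probes orthogonal to $\mathbf e$ are symmetric and independent of the $Z_q$. Therefore $\mathbf g=A\mathbf e+\mathbf y$, where $\mathbf y$ is independent of $A$ and standard Gaussian in the orthogonal complement of $\mathbf e$ within the probe space.

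For orthogonal probes, this complement is $\{\mathbf u,\mathbf n\}^\perp$, so $W=A$ and $R=\|\mathbf y\|^2$. For isotropic probes, it contains one more direction, the unit vector $\mathbf t$ defined by $\mathbf v^*=\sin\theta\,\mathbf n+\cos\theta\,\mathbf t$. Then $W=A\sin\theta+(\mathbf t^\top\mathbf y)\cos\theta$, and $R$ is the squared norm of the other $D-2$ coordinates of $\mathbf y$. ∎

## Proof of Proposition 3

For $R\sim\chi^2_{D-2}$, we have $\mathbb E[R^{-1}]=h$ and $\mathbb E[R^{-2}]=h/(D-6)$. Propositions 1 and 2 give the exact recursion

$$\mathbb E[\kappa_{j+1}\mid\kappa_j]=\kappa_j+h(\alpha+\beta\kappa_j). \tag{8}$$

Since $\alpha+\beta\kappa_0=(1+\kappa_0)w$, its solution is

$$\mathbb E[\kappa_j]=\kappa_0+(1+\kappa_0)\,w\,\frac{(1+\beta h)^j-1}{\beta}.$$

As $jh\le3$, this is the first claim.

By Cauchy–Schwarz, $W^2\le Z^2+\sum_qZ_q^2$, so $\mathbb E[W^4/R^2\mid\kappa_j]=O(h^2)$. By (4), each iteration multiplies $\mathbb E[(1+\kappa_j)^2]$ by $1+O(h)$, and this moment stays $O((1+\kappa_0)^2)$ for $j\le D$. The law of total variance, with (4) and (8), now gives

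$$\mathbb V[\kappa_{j+1}]\le(1+\beta h)^2\,\mathbb V[\kappa_j]+O\big((1+\kappa_0)^2h^2\big).$$

The second claim follows from $\mathbb V[\kappa_0]=0$ and $(1+\beta h)^{2D}=O(1)$. ∎

## Proof of Proposition 4

Since $|\gamma|\le5$, condition (7) with a small $\varepsilon$ ensures $D\ge7$, $h\le3/D$ and $ri\le D$. Let $U$ and $U'$ be the final values of $\kappa$ for `CGBA` and `SurFree`, in this order if $\gamma>0$ and in the opposite order if $\gamma<0$. By (3), we must show that $\mathbb E[1/U']>\mathbb E[1/U]$.

Put $M:=\mathbb E[U]$, and apply to $U$ and $U'$ the identity

$$\frac1x=\frac1M-\frac{x-M}{M^2}+\frac{(x-M)^2}{M^2x}.$$

Using $U\ge\kappa_0$ and then Proposition 3, we get

$$\begin{aligned}M^2\big(\mathbb E[1/U']-\mathbb E[1/U]\big)&\ge\mathbb E[U]-\mathbb E[U']-\frac{\mathbb V[U]}{\kappa_0}\\&\ge(1+\kappa_0)\,ih\left(|\gamma|-O\Big(ih+\frac{h}{\cos^2\theta_0}\Big)\right).\end{aligned}$$

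By (7), the error term is $O(\varepsilon|\gamma|)$, so the right-hand side is positive for a small enough absolute $\varepsilon$.

In case a), $\gamma=\mu-r$ and (6) applies. In case b), $\gamma=(\mu-1)\sin^2\theta_0-(r-1)$. The ratio $(r-1)/(\mu-1)$ equals $\tau(k)$, and it is below $1$ by (6). ∎

*Remark.* One may instead read [1, Prop. 5] as giving $W^2/(W^2+R)$ the law of the squared cosine of the estimator in dimension $D$ rather than $D-1$. Then $W=A$ and $R\sim\chi^2_{D-1}$. This changes $h$ by $O(h^2)$ for `CGBA`, which the error terms absorb, so a) holds under this reading too.

## Proof of Proposition 5

Let $N:=D-2$, $Y:=R/(R+A^2)$ and $b_m:=\mathbb E[Y^m]$. Each iteration multiplies $\sin^2\theta$ by an independent copy of $Y$. Expanding $1/(1-\sin^2\theta)$ gives

$$\mathbb E[d^2_{\texttt{CGBA}}(i)]=d^{\star2}\sum_{m\ge0}b_m^{\,i}\sin^{2m}\theta_0.$$

The same formula holds for `SurFree` with the moments $a_m\le1$ obtained by setting $Q=1$. It is therefore enough to prove $b_m\le a_m^r$ for all $m$.

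Define

$$V:=\sum_qZ_q^2-A^2=\frac1Q\sum_{p<q}(|Z_p|-|Z_q|)^2,$$

whose mean is $Q-\mu$. We claim that

$$\mathbb E[(R+A^2+V)\,Y^{m+1}]=(N+Q)\,b_{m+1}, \tag{9}$$

$$\mathbb E[V\,Y^{m+1}]\le(Q-\mu)\,b_{m+1}, \tag{10}$$

$$\mathbb E[R\,Y^m]=N\,b_m+2m\,(b_m-b_{m+1}). \tag{11}$$

For (9), $R+A^2+V$ is the squared norm of a standard Gaussian vector of $\mathbb R^{N+Q}$. The variable $Y$ depends only on the direction of this vector, which is independent of its norm.

For (10), fix $p<q$ and put $S:=|Z_p|+|Z_q|$ and $T:=|Z_p|-|Z_q|$. Given $S$, the variable $T$ is independent of $Y$ and has law $\mathcal N(0,2)$ conditioned on $[-S,S]$. Thus $\mathbb E[T^2\mid S]$ increases with $S$, while $\mathbb E[Y^{m+1}\mid S]$ decreases. An increasing and a decreasing function of one variable have nonpositive covariance (Chebyshev), so $\mathbb E[T^2Y^{m+1}]\le\mathbb E[T^2]\,b_{m+1}$. Summing over $p<q$ gives (10).

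For (11), integration by parts against the $\chi^2_N$ density gives $\mathbb E[Rf(R)]=N\,\mathbb E[f(R)]+2\,\mathbb E[Rf'(R)]$. Apply this to $f=Y^m$ with $A$ fixed, noting that $R\,\partial_RY=Y(1-Y)$.

Now subtract (10) from (9), and use $(R+A^2)Y=R$ and (11). With $x:=N+2m$, this yields

$$\frac{b_m}{b_{m+1}}\ge1+\frac\mu x,\qquad\frac{a_m}{a_{m+1}}=1+\frac1x,$$

where the equality holds because $V=0$ when $Q=1$. Since $x\ge31$ and $1<r\le5$, Taylor's formula and (6) give

$$\Big(1+\frac1x\Big)^r\le1+\frac rx+\frac{10\,(32/31)^3}{x^2}\le1+\frac{r+11/31}{x}\le1+\frac\mu x,$$

as $11/31<0.36<1-2/\pi$. Induction from $a_0=b_0=1$ proves $b_m\le a_m^r$. ∎
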